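# Replaying Rewards by Pull Count in Bandit Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit policies can be tuned by gradient ascent in a simulator. A standard way to reduce the variance of the gradient is to subtract the reward of an independent run on the same rewards. We ask what "the same rewards" should mean. The two runs can share the reward of each arm in each *round*, as in prior work, or the reward of the $k$-th *pull* of each arm. We show that this choice changes the variance by a factor of order $n$, the horizon. For Gaussian Thompson sampling with gaps of order $n^{-1/2}$, the best baseline has variance $\Theta(n^2)$ in the first case and $\Theta(n)$ in the second. The latter rate is attained by one extra run, for a broad class of policies, and makes the required batch size independent of $n$. The reason is that pull counts are almost determined by pull-indexed rewards. For two-armed Thompson sampling, we prove this for every prior and reward distribution.

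## 1 Introduction

In a *stochastic bandit* (Lattimore and Szepesvári, 2020), an agent pulls one of $K$ arms in each of $n$ rounds and observes a noisy reward. When problem instances can be sampled, the policy of the agent can itself be learned. Kveton et al. (2020) propose GradBand, which does this by stochastic gradient ascent on the *Bayes reward*.

The cost of GradBand is governed by the variance of its gradients. Kveton et al. reduce it by subtracting a *baseline*, and name further variance reduction as an open problem. Their best baseline, $b^{\mathrm{self}}$, is the reward of a second run of the policy on the same table of rewards, whose entries are indexed by arms and rounds.

A simulator can instead keep a *stack* of rewards for each arm and reveal the next one at each pull. Tables and stacks give a single run the same distribution, so they are usually treated as interchangeable. But $b^{\mathrm{self}}$ involves two runs. Does the indexing matter, and how good can a baseline be under each?

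We answer this question in the small-gap regime, which determines the minimax regret. For Gaussian Thompson sampling with any fixed number of arms, the answer is as follows.

| Rewards indexed by | Variance with the best baseline | Batch size for error $\delta\sqrt n$ |
|---|---|---|
| Round | $\Theta(n^2)$ | $\Theta(n/\delta^2)$ |
| Pull count | $\Theta(n)$ | $\Theta(1/\delta^2)$ |

The gradient itself is $O(\sqrt n)$. So with a table, noise dominates it until the batch has $\Omega(n)$ instances. With stacks, the second run is an order-optimal baseline, adds no bias, and costs the same as before.

The gain comes from a stability property. On the same stacks, the pull counts of two independent runs differ by $O(\sqrt n)$, as if the policy were not adaptive. On the same table, they can differ by $\Omega(n)$. We also prove a version of this property without smoothness or small gaps. Two runs of exact two-armed Thompson sampling differ by at most about the square root of its expected number of suboptimal pulls.

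Section 2 defines the setting. Section 3 states the variance bounds and Section 4 the stability results. We review related work in Section 5 and conclude in Section 6. The proofs are in the appendices.

## 2 Problem Setting

We write $|x|$ for the $\ell_1$ norm of a vector and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Constants $c,C>0$ may change between lines. They may depend on $K$ and the policy, but never on $n$ or the baseline. Asymptotic notation may also depend on the law of $\nu$ in Section 2.2.

### 2.1 Tables and Stacks

An instance is a vector $\mu\in\mathbb R^K$, and arm $i$ has rewards $\mathcal N(\mu_i,1)$. The arm pulled in round $t$ is $I_t$. The vectors $T_t$ and $S_t$ hold the number of pulls and the total reward of each arm after $t$ rounds.

* In a *table*, arm $i$ pays $\mu_i+\varepsilon_{i,t}$ in round $t$. The Gaussian vectors $(\varepsilon_{i,t})_{i=1}^K$ are i.i.d. over rounds, and their entries are nonnegatively correlated. This covers independent entries (Kveton et al., 2020) and identical entries (Min et al., 2020).
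* In *stacks*, arm $i$ pays $\mu_i+\varepsilon_{i,k}$ on its $k$-th pull, and all $\varepsilon_{i,k}$ are independent.

### 2.2 Small-Gap Bayesian Bandits

Except in Section 4.2, we let $\mu=\nu/\sqrt n$, where the law of $\nu$ does not depend on $n$. We assume that $\mathbb E e^{x|\nu|}<\infty$ for all $x$, and that with positive probability the entries of $\nu$ are not all equal. An example is $\nu\sim\mathcal N(0,I_K)$. The Bayes reward of a policy with parameter $w$ is $r(w)=\mathbb E\sum_{t=1}^n\mu_{I_t}$. We take $w$ scalar, since vectors can be treated by coordinates.

### 2.3 Regular Policies

The *state* after round $t$ is $z_t=(u_t,s_t)=(T_t/n,\,S_t/\sqrt n)$. Using fresh randomness, the policy draws $I_{t+1}$ from a distribution $P_t=f(z_t)$, where $f$ depends on $w$ but not on $n$.

The *score* $\psi_t$ is the derivative in $w$ of the log-likelihood of the random choice in round $t$. That choice is the arm in a softmax policy and the posterior sample in Thompson sampling. The score is a function of $z_{t-1}$ and the fresh randomness, and has mean zero over the latter.

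Let $\partial_j=\partial/\partial s_j$. A policy is *regular* if for some $L$:

* **(R1)** $|\partial_jf|^2\le Lf_j$ for all $j$.
* **(R2)** Each $g\in\{f,\partial_1f,\dots,\partial_Kf\}$ satisfies $|g(u,s)-g(u',s')|\le L(1+|s|)|u-u'|+L|s-s'|$.
* **(R3)** $\mathbb E[\psi_t^4\mid z_{t-1}]\le L(1+|s_{t-1}|)^8$.

It is *responsive* if $f_i>0$ and $\partial_jf_i<0$ for all $i\ne j$.

Our main example is *Gaussian Thompson sampling (TS)*. For $\lambda,\gamma>0$, it draws $Z\sim\mathcal N(0,I_K)$ and pulls the arm that maximizes $m_i+\sigma_iZ_i$, where
$$m_i=\frac{s_i}{u_i+\lambda},\qquad \sigma_i=\frac{\gamma}{\sqrt{u_i+\lambda}}.$$
The tuned parameter $w$ is $\lambda$ or $\gamma$. Tuning $\lambda$ is the non-contextual case of tuning the projection matrix of Kveton et al. (2020, Section 6.3). Their score is
$$\psi_t=\sum_{i=1}^K\Big(Z_i\,\frac{\partial_wm_i}{\sigma_i}+(Z_i^2-1)\,\partial_w\log\sigma_i\Big).\tag{1}$$
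A second example is *Boltzmann exploration*, where $f_i\propto\exp(wm_i)$ and $w>0$.

**Lemma 1.** *Gaussian TS and Boltzmann exploration are regular and responsive.*

The lemma is proved in Appendix A.

## 3 Reward Gradient

### 3.1 Baseline Subtraction

One sampled instance gives the estimate
$$G=\sum_{t=1}^n\psi_t\,(R_t-b_t),\qquad R_t=\sum_{r=t}^n\mu_{I_r}.$$
A *baseline* $b_t$ is any function of $I_1,\dots,I_{t-1}$, the instance, all simulated rewards, and independent extra randomness. Given these, $\psi_t$ has mean zero, with either tables or stacks. Therefore, $\mathbb E G=r'(w)$ by the gradient formulas of Kveton et al. (2020, Sections 4 and 6.3). Using mean rewards in $R_t$ in place of realized ones does not change the expectation (Min et al., 2020).

### 3.2 Table Baselines

Kveton et al. propose two baselines of the form
$$b_t=\sum_{r=t}^n\mu_{J_r},\tag{2}$$
written here with mean rewards. In $b^{\mathrm{opt}}$, $J_r$ is the optimal arm. In $b^{\mathrm{self}}$, it is the arm pulled by an independent run on the same table.

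**Theorem 2.** *Let the rewards come from a table.*

*(a) For Gaussian TS, $\operatorname{Var}G=\Omega(n^2)$ for every baseline. This also holds if $R_t$ sums realized rewards.*

*(b) Consider a regular and responsive policy with $\sum_{t\le n/2}\mathbb E[\psi_t^2\mid\nu]=\Omega(n)$, uniformly on bounded sets of $\nu$. Then $\operatorname{Var}G=\Omega(n^2)$ for $b^{\mathrm{opt}}$ and $b^{\mathrm{self}}$.*

*(c) For any regular policy, $\operatorname{Var}G=O(n^2)$ when $b_t=0$.*

The theorem is proved in Appendix C. Once the rewards are centered, as they are in our model, no table baseline helps Gaussian TS by more than a constant factor. Part (b) shows that the failure of the existing baselines is not specific to the score (1).

### 3.3 Stack Baseline

We propose the baseline $b^{\mathrm{stack}}$:

1. Sample an instance and a stack of $n$ rewards for each arm.
2. Run the policy twice with independent randomness, reading each stack from its start both times.
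3. Use (2) with the arms $J_1,\dots,J_n$ of the second run.

**Theorem 3.** *Let the rewards come from stacks.*

*(a) For any regular policy, $\mathbb E G^2=O(n)$ with $b^{\mathrm{stack}}$.*

*(b) For Gaussian TS, $\operatorname{Var}G=\Omega(n)$ for every baseline.*

The theorem is proved in Appendix C. Part (a) implies that $|r'(w)|=O(\sqrt n)$, and that averaging over $O(1/\delta^2)$ instances gives root mean squared error $\delta\sqrt n$. Its proof needs only sub-Gaussian noise.

The simulator need not reveal $\mu$. Part (a) still holds when $\mu$ in $R_t$ and $b_t$ is replaced by the average of $n$ fresh rewards from each arm. When both use realized rewards, we obtain $\mathbb E G^2=O(n^{3/2})$.

## 4 Stability of Pull Counts

Primes denote the quantities of the second run, and $D_t=T_t-T'_t$.

### 4.1 Regular Policies

**Theorem 4.** *Fix $\nu$ and $1\le\ell\le n$. Consider two runs of a regular policy on the same stacks, which share their randomness in the first $n-\ell$ rounds and use independent randomness afterwards. Then*
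$$\Big\|\max_{t\le n}|D_t|\Big\|_4\le Ce^{C|\nu|}\sqrt\ell,\qquad\Big\|\sum_{t<n}(P_t-P_t')\Big\|_4\le Ce^{C|\nu|}\frac{\ell}{\sqrt n}.$$

The theorem is proved in Appendix B, which starts with a sketch. It does not follow from a direct Lipschitz argument. Runs whose counts differ by $d$ have reward sums that differ by about $\sqrt d$, and arm probabilities that differ by about $\sqrt{d/n}$. The equation $\dot d=\sqrt{d/n}$ allows $d$ to reach order $n$. The proof shows that these differences cancel over time.

### 4.2 Thompson Sampling with Any Prior

Now let $K=2$, and let the prior and reward distributions be arbitrary. Let $i_*$ be the optimal arm, with any rule for ties. *Exact TS* pulls each arm with the posterior probability that it is $i_*$. Let $V=\mathbb E\sum_{t=1}^n\mathbf 1\{I_t\ne i_*\}$.

**Theorem 5.** *Two independent runs of exact two-armed TS on the same stacks satisfy*
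$$\mathbb E|D_{1,n}|\le6\sqrt{V\log(n+2)}+17\log(n+2).$$

The theorem is proved in Appendix D. It is tight up to the logarithms. When rewards are uninformative and $i_*$ is uniform, $V=n/2$ and $\mathbb E|D_{1,n}|=\Theta(\sqrt n)$.

Suppose that all instances have gap $\Delta$, as in the first experiment of Kveton et al. Then the error $\mathbb E|R_1-b_1|$ equals the Bayes regret $\Delta V$ for $b^{\mathrm{opt}}$, while it is $O(\Delta\sqrt{V\log n}+\Delta\log n)$ for $b^{\mathrm{stack}}$.

## 5 Related Work

Gradient ascent on bandit policies with the baselines in Section 3.2 is due to Boutilier et al. (2020) and Kveton et al. (2020). Min et al. (2020) independently differentiate TS. They give a general condition for unbiasedness and compare several estimators in a simulator whose noise is indexed by round. Mao et al. (2019) study baselines that depend on exogenous inputs in reinforcement learning. To our knowledge, the optimal dependence of the variance on the horizon has not been determined before for these bandit estimators.

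Both reward models are standard (Lattimore and Szepesvári, 2020, Section 4.6). Meng et al. (2026) use shared stacks to compare two bandit algorithms in an experiment. Their coupling is the one in $b^{\mathrm{stack}}$, and they also rely on its stopping-time structure, which goes back to Kurtz (1980). Rathinam et al. (2010) use a similar coupling for finite differences in reaction networks. Our contribution is the use of this coupling as a baseline, and the rates in Theorems 2–5.

The small-gap scaling, and policies that depend on $(T_t/n,S_t/\sqrt n)$, are from Wager and Xu (2021) and Fan and Glynn (2021). They prove weak convergence of a single run, and Fan and Glynn show that the table and stack limits agree in distribution. We study pairs of runs at a finite horizon, where the two models differ.

Theorem 4 is a form of regularization by noise, in the spirit of Davie (2007). Theorem 5 controls the smoothness of the law of a random walk by its entropy increments, an idea used by Benjamini et al. (2015).

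## 6 Conclusions

Indexing simulated rewards by pull count removes a factor of $n$ from the variance of bandit policy gradients in the small-gap regime. For Gaussian TS, no table baseline achieves this, and no stack baseline improves on it by more than a constant.

Our results are theoretical, and their constants grow quickly with $K$ and $L$. The variance bounds do not cover priors that stay fixed as $n$ grows. In that case we have only Theorem 5, which bounds a first moment for two arms. Extending it to more arms, and finding an analogue of stacks for continuous contexts, remain open.

## References

* Benjamini, Duminil-Copin, Kozma, and Yadin (2015). Disorder, entropy and harmonic functions. *Annals of Probability*.
* Boutilier, Hsu, Kveton, Mladenov, Szepesvári, and Zaheer (2020). Differentiable meta-learning of bandit policies. *NeurIPS*.
* Burkholder (1973). Distribution function inequalities for martingales. *Annals of Probability*.
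* Davie (2007). Uniqueness of solutions of stochastic differential equations. *IMRN*.
* Fan and Glynn (2021). Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.
* Kurtz (1980). Representations of Markov processes as multiparameter time changes. *Annals of Probability*.
* Kveton, Mladenov, Hsu, Zaheer, Szepesvári, and Boutilier (2020). Meta-learning bandit policies by gradient ascent. arXiv:2006.05094.
* Lattimore and Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
* Mao, Venkatakrishnan, Schwarzkopf, and Alizadeh (2019). Variance reduction for reinforcement learning in input-driven environments. *ICLR*.
* Meng, Chen, and Gao (2026). Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.
* Min, Moallemi, and Russo (2020). Policy gradient optimization of Thompson sampling policies. arXiv:2006.16507.
* Rathinam, Sheppard, and Khammash (2010). Efficient computation of parameter sensitivities of discrete stochastic chemical reaction networks. *Journal of Chemical Physics*.
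* Wager and Xu (2021). Diffusion asymptotics for sequential experiments. arXiv:2101.09855.

## Appendix A. Preliminaries

**Proof of Lemma 1.** In TS, $f_i$ is the integral of a Gaussian density over a fixed cone, and $\sigma$ ranges over a compact subset of $(0,\infty)^K$. So the first and second derivatives of $f$ in $(m,\sigma)$ are bounded. The same holds for the softmax. Since $|\partial m/\partial u_j|\le C|s|$, the chain rule gives (R2). Both scores grow at most linearly in $|s|$, which gives (R3).

Write $\Phi$ for the standard normal distribution function. For TS,
$$f_i=\mathbb E\prod_{j\ne i}\Phi\Big(\frac{m_i+\sigma_iZ_i-m_j}{\sigma_j}\Big),$$
so the policy is responsive, and so is the softmax. Since the entries of $\partial_jf$ sum to zero, $|\partial_jf|=2\partial_jf_j$. A nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $g'^2\le2Cg$, because $0\le g(x)+g'(x)y+Cy^2/2$ for all $y$. Applying this to $s_j\mapsto f_j$ gives (R1). ∎

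We use the following inequality of Burkholder (1973). For martingale differences $x_k$ and $q\ge2$,
$$\mathbb E\max_t\Big|\sum_{k\le t}x_k\Big|^q\le C_q\,\mathbb E\Big(\sum_k\mathbb E[x_k^2\mid\mathcal F_{k-1}]\Big)^{q/2}+C_q\sum_k\mathbb E|x_k|^q.$$
It implies
$$\Big\|\max_{t\le\ell}\Big|\sum_{k\le t}x_k\Big|\Big\|_q\le C\sqrt\ell\max_k\|x_k\|_q.\tag{3}$$
If the $v_k$ are predictable and each noise term $\varepsilon_k$ is independent of $\mathcal F_{k-1}$, it also implies
$$\Big\|\sum_kv_k\varepsilon_k\Big\|_q\le C\Big\|\Big(\sum_k|v_k|^2\Big)^{1/2}\Big\|_q.\tag{4}$$

## Appendix B. Analysis of Regular Policies

### B.1 Sketch

The $k$-th reward of arm $j$ pushes the runs apart only while one has seen it and the other has not. We linearize its effect at the state of the run that has not seen it. Then neither the duration nor the coefficient of this effect depends on the reward. So the accumulated effect is a martingale in the pull index $k$. By (R1), the coefficient is small whenever the lagging run is slow to catch up.

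### B.2 Proof of Theorem 4

Let $t_0=n-\ell$. We may assume that each arm is drawn by applying the inverse distribution function of $P_t$ to a uniform variable.

**Step 1: Truncation.** Fix $\rho\ge1+|\nu|$. Choose a smooth $\chi$ that is the identity on $[-\rho,\rho]$, with $|\chi|\le\rho+2$ and $|\chi'|,|\chi''|\le1$. Until Step 6, replace $f(u,s)$ by $f(u,\chi(s_1),\dots,\chi(s_K))$. Then (R1) still holds, and (R2) holds with right-hand side $C\rho|u-u'|+C|s-s'|$.

For $t\ge t_0$, define the martingale $M_t=T_t-T_{t_0}-\sum_{r=t_0}^{t-1}P_r$, so that
$$D_t=M_t-M_t'+\sum_{r=t_0}^{t-1}(P_r-P_r').\tag{5}$$
Let $M^*=\max_t(|M_t|+|M_t'|)$, $D_t^*=\max_{r\le t}|D_r|$, and $d_t=\|D_t^*\|_8$. By (3), $\|M^*\|_8\le C\sqrt\ell$.

**Step 2: Predictability.** Fix arm $j$. Let $\mathcal F_k$ be generated by the first $k$ entries of stack $j$, all other stacks, and the randomness of both runs. Either run can be simulated from $\mathcal F_k$ until it requests entry $k+1$ of stack $j$. Thus $\{T_{j,t}\le k\}\in\mathcal F_k$, and $z_t$ is $\mathcal F_k$-measurable on this event. Define
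$$\iota_{k,t}=\mathbf 1\{T'_{j,t}<k\le T_{j,t}\}-\mathbf 1\{T_{j,t}<k\le T'_{j,t}\},\qquad W_{j,t}=\sum_k\iota_{k,t}\,\varepsilon_{j,k}.$$
Let $A_{j,t}=\partial_jf(z_t')$ if $T'_{j,t}<T_{j,t}$, and $A_{j,t}=\partial_jf(z_t)$ otherwise. Then $\iota_{k,t}$ and $\iota_{k,t}A_{j,t}$ are $\mathcal F_{k-1}$-measurable. Since $\sum_k\iota_{k,t}^2=|D_{j,t}|$, inequality (4) gives
$$\|W_{j,t}\|_{2q}^2\le C\|D_t\|_q\qquad(1\le q\le8).\tag{6}$$

**Step 3: Linearization.** We have $s_{j,t}-s_{j,t}'=\nu_jD_{j,t}/n+W_{j,t}/\sqrt n$. With $y=|s_t-s_t'|$,
$$\Big|P_t-P_t'-\sum_jA_{j,t}(s_{j,t}-s'_{j,t})\Big|\le C\rho\frac{|D_t|}{n}+C\min\{y,y^2\}.$$
For $y\le1$, this is Taylor's theorem and the truncated (R2). For $y>1$, it holds because $f$ and $\partial_jf$ are bounded. Now use $\min\{a+b,(a+b)^2\}\le2a+4b^2$ for $a,b\ge0$ to get
$$P_t-P_t'=\frac1{\sqrt n}\sum_jA_{j,t}W_{j,t}+E_t,\qquad|E_t|\le C\,\frac{\rho|D_t|+|W_t|^2}{n}.\tag{7}$$
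By (6), $\|E_t\|_8\le C\rho\,d_t/n$.

**Step 4: The linear term.** Fix $j$ and $t_0\le t<t'\le n$. Exchanging the sums,
$$\sum_{r=t}^{t'-1}A_{j,r}W_{j,r}=\sum_kv_k\,\varepsilon_{j,k},\qquad v_k=\sum_{r=t}^{t'-1}\iota_{k,r}A_{j,r},$$
and $v_k$ is $\mathcal F_{k-1}$-measurable.

Since counts are nondecreasing, the rounds $r\in[t,t')$ with $\iota_{k,r}\ne0$ form an interval, in which the same run lags. Let $l_k$ be their number. Suppose that the interval is $[r_0,r_1]$ and, by symmetry, that the second run lags. Then $T'_{j,r_1}+1\le k\le T_{j,r_0}$, and so
$$\sum_{r=r_0}^{r_1}P'_{j,r}\le1+T'_{j,r_1}-T'_{j,r_0}+2M^*\le D^*_{t'}+2M^*.$$
By the Cauchy–Schwarz inequality and (R1), $|v_k|^2\le Ll_k(D^*_{t'}+2M^*)$. Moreover, $\sum_kl_k=\sum_{r=t}^{t'-1}|D_{j,r}|\le(t'-t)D^*_{t'}$. Hence $\sum_k|v_k|^2\le L(t'-t)(D^*_{t'}+M^*)^2$, and (4) gives
$$\Big\|\sum_{r=t}^{t'-1}A_{j,r}W_{j,r}\Big\|_8\le C\sqrt{t'-t}\,\big(d_{t'}+\sqrt\ell\big).\tag{8}$$

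**Step 5: Recursion.** Consider a window $[t,t+h]\subseteq[t_0,n]$. Each partial sum starting at $t$ splits into dyadic blocks, at most one of each length $2^i\le h$. There are at most $h/2^i$ such blocks of length $2^i$. So the norm of their maximum is at most $(h/2^i)^{1/8}$ times the bound in (8). Since $\sum_i(h/2^i)^{1/8}2^{i/2}\le C\sqrt h$, (7) yields
$$\Big\|\max_{t<t'\le t+h}\Big|\sum_{r=t}^{t'-1}(P_r-P_r')\Big|\Big\|_8\le C\Big(\sqrt{\frac hn}+\frac{\rho h}n\Big)\big(d_{t+h}+\sqrt\ell\big).\tag{9}$$

For $h\le cn/\rho$, the coefficient on the right is at most $1/2$. Then (5) gives $d_{t+h}\le2d_t+C\sqrt\ell$. Since $d_{t_0}=0$ and $C\rho$ windows cover $[t_0,n]$, we get $d_n\le e^{C\rho}\sqrt\ell$. If $cn/\rho<1$, the same bound follows from $|D_t|\le2n$. Taking $t=t_0$ and $h=\ell$ in (9) then gives $\|\sum_t(P_t-P_t')\|_8\le e^{C\rho}\ell/\sqrt n$.

**Step 6: Removing the truncation.** Let $\xi=\max_{j,\,k\le n}|\sum_{i\le k}\varepsilon_{j,i}|/\sqrt n$. By the maximal inequality for sub-Gaussian sums, $\mathbb P(\xi\ge x)\le2Ke^{-x^2/2}$. On $\{k-1\le\xi<k\}$, the original runs coincide with those truncated at $\rho=|\nu|+k$. Let $X$ be either quantity in the theorem, divided by $\sqrt\ell$ or $\ell/\sqrt n$, respectively. By the Cauchy–Schwarz inequality,
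$$\mathbb E|X|^4\le\sum_{k\ge1}e^{C(|\nu|+k)}\sqrt{2K}\,e^{-(k-1)^2/4}\le Ce^{C|\nu|}.\qquad∎$$

## Appendix C. Gradient Proofs

### C.1 Upper Bounds

Condition on $\nu$. Let $\mathcal G_t$ be generated by all rewards, the randomness of the second run, and that of the first run through round $t$. The scores are martingale differences for $(\mathcal G_t)$, and $\|\psi_t\|_4\le C(1+|\nu|)^2$ by (R3) and (3). For any adapted process $Q$,
$$\Big\|\sum_{t>n-\ell}\psi_t(Q_n-Q_{t-1})\Big\|_2\le C(1+|\nu|)^2\sqrt\ell\,\max_t\|Q_t\|_4.\tag{10}$$
To see this, bound $Q_n\sum_t\psi_t$ by Hölder's inequality and (3), and note that the terms $\psi_tQ_{t-1}$ are orthogonal.

**Proof of Theorems 2(c) and 3(a).** Apply (10) with $\ell=n$, square, and average over $\nu$. For $b_t=0$, take $Q_t=\mu^\top T_t$, so that $|Q_t|\le|\nu|\sqrt n$. For $b^{\mathrm{stack}}$, take $Q_t=\mu^\top D_t$, so that $\|Q_t\|_4\le Ce^{C|\nu|}$ by Theorem 4. ∎

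The two variants after Theorem 3 follow in the same way. An independent sample mean $\hat\mu$ is unbiased and has $\|\hat\mu\|_4\le C(1+|\nu|)/\sqrt n$, and $G$ is linear in it. With realized rewards, $Q_t=\mu^\top D_t+\sum_jW_{j,t}$. Then $\|Q_t\|_4\le Ce^{C|\nu|}n^{1/4}$ by (6), which does not use the truncation.

### C.2 Lower Bounds

Choose $a$ such that the event $\{|\nu|\le a,\ \max_i\nu_i-\min_i\nu_i\ge1/a\}$ has positive probability. Since $\operatorname{Var}G\ge\mathbb E\operatorname{Var}(G\mid\nu)$, we may fix $\nu$ in this set. Constants below may depend on $a$. Label the arms so that arm 1 is the best and arm 2 is the worst. Note that $\mathbb P(|s_t|>\rho)\le C/\rho^2$ for all $t$.

**Lemma 6.** *For Gaussian TS and any baseline, $\operatorname{Var}G\ge c\sum_t\mathbb E(R_t-b_t)^2$.*

**Proof.** In round $t$, let $v$ be the unit vector proportional to $(1/\sigma_i)_i$. Generate $Z=U_tv+(I_K-vv^\top)\tilde Z_t$ from independent standard Gaussians $U_t\in\mathbb R$ and $\tilde Z_t\in\mathbb R^K$. The variable $U_t$ shifts all posterior samples equally. So the states, arms, and baselines do not depend on $U_1,\dots,U_n$.

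By (1), $\psi_t$ is quadratic in $U_t$, with leading coefficient $\alpha_t=\sum_iv_i^2\,\partial_w\log\sigma_i$. For either choice of $w$, $|\alpha_t|\ge c$. Given everything except $U_1,\dots,U_n$, the terms of $G$ are independent, and the $t$-th has variance at least $2\alpha_t^2(R_t-b_t)^2$. ∎

**Proof of Theorem 3(b).** Let $t=n-\ell+1$ and take the two runs in Theorem 4. They are i.i.d. given the stacks and the first $t-1$ arms. Hence $\mathbb E(R_t-b_t)^2\ge\frac12\mathbb E(\mu^\top D_n)^2$. Since $f$ is positive and continuous,
$$\mathbb E\big(\mu^\top(M_n-M_n')\big)^2\ge2(\mu_1-\mu_2)^2\sum_{r=n-\ell}^{n-1}\mathbb E[P_{1,r}P_{2,r}]\ge c\,\ell/n.$$
By (5) and Theorem 4, $\|\mu^\top D_n\|_2\ge c\sqrt{\ell/n}-C\ell/n$. So $\mathbb E(R_t-b_t)^2\ge c\ell/n$ for all $\ell\le\kappa n$, where $\kappa$ is a small constant. Sum over these $\ell$ and apply Lemma 6. ∎

Now consider a table. We construct a variable that is correlated with future reward but orthogonal to every baseline. Let $\mathcal H_t$ be generated by all table entries and policy randomness of rounds $1,\dots,t$. For $t_0=n-\ell$, define
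$$\eta_r=\varepsilon_{1,r}\big(P_{2,r-1}\mathbf 1\{I_r=1\}-P_{1,r-1}\mathbf 1\{I_r=2\}\big),\qquad N_t=\sum_{r=t_0+1}^t\eta_r.$$
Then $\mathbb E[\eta_r^2\mid\mathcal H_{r-1}]\le1$, and $\eta_r$ has mean zero given either of the following:

* **(i)** the whole table, the randomness of the run before round $r$, and any extra randomness of the baseline;
* **(ii)** $\mathcal H_{r-1}$ and the policy randomness of round $r$.

Let $\Omega_\rho=\{|s_{t_0}|\le\rho\}$.

**Lemma 7.** *For a regular and responsive policy and any $\rho$, there are $c,\kappa_0>0$ such that, for $2\le\ell\le\kappa_0n$,*
$$\mathbb E[R_{t_0+1}N_n\mid\mathcal H_{t_0}]\ge c\,\ell^2/n\quad\text{on }\Omega_\rho.$$
*This also holds with realized rewards.*

**Proof.** Condition on $\mathcal H_{t_0}$ and assume $\Omega_\rho$. Let $t=t_0+k$, where $0\le k<\ell$. By (ii), $\mathbb E[\mu_{I_{t+1}}N_n]=\mathbb E[\mu^\top P_t\,N_t]$.

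Let $B_j=\sum_{r=t_0+1}^t\varepsilon_{j,r}\mathbf 1\{I_r=j\}$, so that $s_t-s_{t_0}=B/\sqrt n+O(k/n)$. By (R2) and (3),
$$\Big\|P_t-P_{t_0}-\frac1{\sqrt n}\sum_j\partial_jf(z_{t_0})B_j\Big\|_2\le\frac{Ck}n.\tag{11}$$
In particular, $\|P_t-P_{t_0}\|_2\le C\sqrt{k/n}$. The entries of $P_{t_0}$ are bounded below by compactness. So for small $\kappa_0$,
$$\Sigma:=\sum_{r=t_0}^{t-1}\mathbb E[P_{1,r}P_{2,r}]\ge ck.$$

Let $\Gamma=\mathbb E[\varepsilon_{1,r}\varepsilon_{2,r}]\in[0,1]$. By orthogonality of martingale differences, $\mathbb E[B_1N_t]=\Sigma$, $\mathbb E[B_2N_t]=-\Gamma\Sigma$, and $\mathbb E[B_jN_t]=0$ for $j>2$. By responsiveness,
$$\nu^\top\partial_jf(z_{t_0})=\sum_{i\ne j}(\nu_j-\nu_i)\,|\partial_jf_i(z_{t_0})|.$$
This is at least $c$ for $j=1$, by compactness, and at most zero for $j=2$. Using (11), $\mathbb EN_t=0$, and $\|N_t\|_2\le\sqrt k$, we get
$$\mathbb E[\mu^\top P_t\,N_t]\ge c\,k/n-C(k/n)^{3/2}.$$
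Decrease $\kappa_0$ if needed and sum over $k$. Realized rewards add $(1-\Gamma)\sum_{r=t_0}^{n-1}\mathbb E[P_{1,r}P_{2,r}]\ge0$. ∎

**Proof of Theorem 2(a).** Choose $\rho$ with $\mathbb P(\Omega_\rho)\ge1/2$ and let $t=t_0+1$. By Lemma 6, we may assume that $b_t$ is square integrable. By (i), $\mathbb E[b_t\mathbf 1_{\Omega_\rho}N_n]=0$. So Lemma 7 gives
$$\mathbb E(R_t-b_t)^2\ge\frac{\big(\mathbb E[R_t\mathbf 1_{\Omega_\rho}N_n]\big)^2}{\mathbb EN_n^2}\ge c\,\frac{\ell^3}{n^2}.$$
Sum over $2\le\ell\le\kappa_0n$ and apply Lemma 6. ∎

**Proof of Theorem 2(b).** Let $\ell=\lfloor\kappa n\rfloor$ with $\kappa\le1/2$, and let $\Psi=\sum_{t\le t_0}\psi_t$. Then $\mathbb E\Psi^2\ge cn$ and $\|\Psi\|_4\le C\sqrt n$. So $\mathbb E[\Psi^2\mathbf 1_{\Omega_\rho}]\ge cn$ for a large $\rho$ that does not depend on $\kappa$. The variable $\Xi=\Psi\mathbf 1_{\Omega_\rho}N_n$ has mean zero, and $\|\Xi\|_2\le C\sqrt{n\ell}$.

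Let $P'_t$ be the law of $J_{t+1}$ given $\mathcal H_t$, which is constant for $b^{\mathrm{opt}}$. Define $x=\mu^\top(P_{t_0}-P'_{t_0})$ and $Q_t=\sum_{r=t_0+1}^t(\mu_{I_r}-\mu_{J_r}-x)$. Then
$$G=\sum_{t\le t_0}\psi_t(R_t-R_{t_0+1}-b_t)+\Psi R_{t_0+1}+x\sum_{t>t_0}(n-t+1)\psi_t+\sum_{t>t_0}\psi_t(Q_n-Q_{t-1}).$$

The first term is orthogonal to $\Xi$ by (i). The second has covariance at least $c\ell^2$ with $\Xi$ when $\kappa\le\kappa_0$, by Lemma 7. The third is orthogonal to $\Xi$ because $\mathbb E[\psi_t\eta_r\mid\mathcal H_{t_0}]=0$ for $t,r>t_0$. This follows from (ii) when $t\le r$, and from the zero mean of the score when $t>r$.

For the fourth, (R2) gives $\|P_t-P_{t_0}\|_4+\|P'_t-P'_{t_0}\|_4\le C\sqrt{\ell/n}$. With (3), this yields $\|Q_t\|_4\le C(1+\ell^{3/2}/n)$. By (10), the fourth term has $L^2$ norm at most $C(\sqrt\ell+\ell^2/n)$. Therefore,
$$\sqrt{\operatorname{Var}G}\ge\frac{\mathbb E[G\Xi]}{\|\Xi\|_2}\ge c\kappa^{3/2}n-C\kappa^2n-C\sqrt n.$$
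Choosing a small $\kappa$ completes the proof. ∎

## Appendix D. Analysis of Two-Armed Thompson Sampling

### D.1 Sketch

The runs *split* when they have equal counts and then pull different arms. We first show that $\mathbb E|D_{1,n}|$ equals the expected number of splits. Splits are rare if the law of the counts given the stacks is spread out. We prove this by an entropy argument.

### D.2 Proof of Theorem 5

Let $X$ denote the stacks and $e_1,e_2$ the unit vectors. For $x\in\mathbb Z_{\ge0}^2$, let $\mathcal F_x$ be generated by the first $x_i$ rewards of each stack $i$, and let $p_i(x)=\mathbb P(i_*=i\mid\mathcal F_x)$. Given $X$, the counts form a Markov chain that moves from $x$ to $x+e_i$ with probability $p_i(x)$.

Let $\omega(x)=\mathbb P(T_{|x|}=x\mid X)$, which is $\mathcal F_x$-measurable. We have
$$\mathbb E[p(x+e_i)\mid\mathcal F_x]=p(x),\qquad V=\sum_{t<n}\mathbb E[2p_1(T_t)p_2(T_t)].\tag{12}$$

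**Step 1: Counting splits.** Let $v(x)$ be the expected value of $T_{1,n}$ given $X$, for the chain started at $x$ at time $|x|$. Let $g(x)=v(x+e_1)-v(x+e_2)$. Then $g(x)=1$ when $|x|=n-1$. For smaller $|x|$, comparing both terms with $v(x+e_1+e_2)$ gives
$$g(x)=p_1(x+e_1)\,g(x+e_1)+p_2(x+e_2)\,g(x+e_2).$$
By backward induction and (12), $g\ge0$ and $\mathbb E[g(x)\mid\mathcal F_x]=1$.

Given $X$, the process $v(T_t)-v(T_t')$ is a martingale from $0$ to $D_{1,n}$. It is nonnegative when $D_{1,t}\ge0$ and nonpositive when $D_{1,t}\le0$. The integer $D_{1,t}$ changes by at most one per round. So the absolute value of the martingale has zero drift unless $T_t=T_t'$. At $T_t=T_t'=x$, its drift is $2p_1(x)p_2(x)g(x)$. Averaging over $X$ gives
$$\mathbb E|D_{1,n}|=\sum_{t<n}\mathbb E\sum_{|x|=t}2\,\omega(x)^2p_1(x)p_2(x).\tag{13}$$

**Step 2: Reversing time.** Let $\varphi=\omega p_1p_2$, extended by zero outside $\mathbb Z_{\ge0}^2$. Since $\sum_{|x|=t}\omega(x)=1$, the inner sum in (13) is at most
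$$2\max_{|x|=t}\varphi(x)\le\sum_{|y|=t+1}|\varphi(y-e_1)-\varphi(y-e_2)|.$$
Let $\beta_i(y)=\mathbb P(I_{|y|}=i\mid X,\,T_{|y|}=y)$, so that
$$\omega(y)\beta_i(y)=\omega(y-e_i)\,p_i(y-e_i).\tag{14}$$
Then $\varphi(y-e_1)-\varphi(y-e_2)=\omega(y)\big[\beta_1(y)p_2(y-e_1)-\beta_2(y)p_1(y-e_2)\big]$. If both posteriors are evaluated at $y$ instead, the bracket becomes $\beta_1(y)-p_1(y)$. Adding the error of this replacement,
$$\mathbb E|D_{1,n}|\le\sum_{t=1}^n\Big(\mathbb E|\beta_1(T_t)-p_1(T_t)|+\mathbb E|p_1(T_t)-p_1(T_{t-1})|\Big).\tag{15}$$

**Step 3: Entropy.** Let $\Lambda=\log(n+2)\ge1$ and $q_{i,t}=(np_i(T_t)+1)/(n+2)$. Then $|q_{i,t}-p_i(T_t)|\le1/n$ and $p_i(T_t)\le(1+2/n)q_{i,t}$. By (12), $q_t$ has conditional mean $q_{t-1}$ given the history before round $t$ and $I_t$.

Let $\zeta(x)=x-1-\log x\ge(\sqrt x-1)^2$, and define $\delta_t=\sum_i\zeta(q_{i,t}/q_{i,t-1})$. The linear parts have mean zero and the logarithms telescope, so
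$$\sum_{t=1}^n\mathbb E\delta_t=\mathbb E\log\frac{q_{1,0}\,q_{2,0}}{q_{1,n}\,q_{2,n}}\le\log\frac{(n+2)^2}{4(n+1)}\le\Lambda.$$
Similarly, $\mathbb E\log(q_{I_t,t-1}/q_{I_t,t})=\mathbb E\zeta(q_{I_t,t}/q_{I_t,t-1})\le\mathbb E\delta_t$.

Let $k_t=\mathrm{KL}(\beta(T_t)\,\|\,q_t)$. By (14),
$$\mathbb Ek_t=\mathbb E\log\frac{\omega(T_{t-1})}{\omega(T_t)}+\mathbb E\log\frac{p_{I_t}(T_{t-1})}{q_{I_t,t-1}}+\mathbb E\log\frac{q_{I_t,t-1}}{q_{I_t,t}}.$$
The first terms sum to the conditional entropy of $T_n$ given $X$, which is at most $\log(n+1)$. Hence $\sum_t\mathbb Ek_t\le\Lambda+2+\Lambda\le4\Lambda$.

**Step 4: Combining the bounds.** For distributions $a,b$ on two points, let $h^2=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. Using the coordinate with the smaller $b_i$, which is at most $2b_1b_2$,
$$|a_1-b_1|\le2h\sqrt{2b_1b_2}+h^2.\tag{16}$$
For $(a,b)=(\beta(T_t),q_t)$, we have $h^2\le k_t$. For $(a,b)=(q_t,q_{t-1})$, we have $h^2\le\delta_t$.

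By (12), $\sum_{t=0}^{n-1}\mathbb E[2q_{1,t}q_{2,t}]\le V+2$. The same bound holds for the sum over $t=1,\dots,n$, because $q_{1,t}q_{2,t}$ is a supermartingale.

Replacing $p$ by $q$ in (15) costs at most $3$. By (16) and the Cauchy–Schwarz inequality,
$$\mathbb E|D_{1,n}|\le\big(4\sqrt{\Lambda(V+2)}+4\Lambda\big)+\big(2\sqrt{\Lambda(V+2)}+\Lambda\big)+3\le6\sqrt{V\Lambda}+17\Lambda.\qquad∎$$
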